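# A CONVOLUTION THEOREM WITHOUT LOCAL ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

The paper determines the possible limit distributions of estimators of a real functional, based on i.i.d. observations from an arbitrary family of probability measures. Neither LAN nor differentiability of the functional nor regularity of the estimators is assumed. Estimators may be randomized. Convergence is understood in measure with respect to an arbitrary prior, along a set of sample sizes of logarithmic density one. Suppose that some estimator sequence has limit distributions at the rate $n^{1/2}L(n)$, with $L$ slowly varying. Then there is a best limit distribution, it is normal, and the attainable limit distributions are exactly its convolutions. Its variance is also a bound for asymptotically unbiased estimators, and it may exceed the tangent space bound. The exceptional sample sizes cannot be dispensed with. At rates $n^\alpha L(n)$ with $\alpha<1/2$, an estimator sequence with limit distributions can be improved in rate almost everywhere.

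*AMS subject classifications:* 62G20, 62G05, 62F12.
*Keywords and phrases:* Convolution Theorem, Cramér-Rao bound, asymptotic unbiasedness, attainability, nonparametric theory.

## 1 Introduction

The usual explanation of why optimal estimators are asymptotically normal starts from the model. If the family is locally asymptotically normal and the functional is differentiable, then the limit distribution of every regular estimator sequence has a certain normal factor (Hájek, 1970; Inagaki, 1970). Regularity may be dropped at the expense of a null set of parameters (Jeganathan, 1981; van der Vaart, 1998, Theorem 8.9). The Gaussian limit experiment may be replaced by other shift experiments (Le Cam, 1972). All these results require knowledge of the local structure of the family.

Moreover, they provide lower bounds only. Ritov and Bickel (1990) show that the bound computed from the tangent space may be out of reach, and general criteria for attaining it require suitable estimators of the influence function (Klaassen, 1987). If the bound is not attained, this theory does not say whether a best limit distribution exists, or what it looks like.

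Pfanzagl (2001) replaces regularity by locally uniform asymptotic unbiasedness and finds two cases. For LAN-families, under a slightly stronger condition on the paths, the asymptotic variance is at least the usual bound. For nonparametric problems in which the modulus of continuity of the functional is steeper than linear, it is infinite. Related results for the second case are due to Liu and Brown (1993), Low (1995), Pfanzagl (2000), and Derumigny and Schmidt-Hieber (2023). They, too, rest on local properties of the model and on some kind of uniformity.

We shall show that, apart from exceptional sets, this dichotomy follows from the independence of the observations and the rate alone.

At the rate $n^{1/2}L(n)$, the existence of one estimator sequence with limit distributions, of whatever shape, implies a Convolution Theorem *whose bound is attained*. Every such sequence is an asymptotically linear and normal estimator sequence plus independent noise. At rates $n^\alpha L(n)$ with $\alpha<1/2$, no nondegenerate limit distribution is optimal, since the rate itself can be improved almost everywhere.

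The generality has a price. We fix an arbitrary prior, which specifies the negligible sets, and the optimal estimators may depend on it. The results therefore do not replace bounds at a given point, such as those of Pfanzagl (2001). At the rate $n^{1/2}L(n)$ we also disregard a set of sample sizes of logarithmic density zero. Without this the theorem is false.

The proof draws the sample size at random, uniformly on a logarithmic scale. Splitting the sample into blocks then leaves the problem asymptotically unchanged. (This use of logarithmic averages is familiar in other fields; see e.g. Tao, 2016.) Consequently, an asymptotically unbiased estimator of least average variance agrees with its own block average, and is therefore asymptotically normal. It is also uncorrelated with all estimators of zero. We strengthen this to independence, adapting the iteration of Bahadur (1957) to obtain an asymptotic counterpart of the theorem of Basu (1955).

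Combining estimates from blocks is a known device. Banerjee, Durot and Sen (2019) and Shi, Lu and Song (2018) use it to improve cube root estimators, and Minsker (2019) combines blocks by M-estimation. I am not aware of its use to prove a convolution theorem.

Section 2 contains the main theorems. Section 3 compares the new bound with the classical one, and Section 4 treats slower rates. Some lemmas are deferred to Section 5.

## 2 The general result

Let $\mathfrak P$ be any family of probability measures on a measurable space $(X,\mathcal A)$, endowed with the $\sigma$-field generated by the maps $P\mapsto P(A)$. Let $\kappa:\mathfrak P\to\mathbf R$ be measurable, and let $\Pi$ be a probability measure on $\mathfrak P$.

We admit randomized estimators by regarding an independent uniform variable as part of each observation. Since a uniform variable can be split into independent ones, further randomization is always available.

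We write $P^n\circ Y$ for the distribution of $Y$ under $P^n$, and $\hat Q$ for the characteristic function of $Q$. The normal distribution $N_{(0,v)}$ is the point mass at zero if $v=0$. Weak convergence is metrized by

$$d(Q,Q'):=\sup\Big\{\Big|\int f\,dQ-\int f\,dQ'\Big|:\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$

A positive sequence $c_n\to\infty$ is a *rate of index* $\alpha$ if

$$c_n/c_{\lfloor n/k\rfloor}\to k^\alpha\qquad\text{for every }k\in\mathbf N.\tag{2.1}$$

This holds for $c_n=n^\alpha L(n)$ with $L$ slowly varying. The standardized error of an estimator $\kappa^{(n)}$ is denoted by

$$W_n:=c_n(\kappa^{(n)}-\kappa(P)).$$

Let $\ell_j:=\sum_{n\le j}1/n$. A limit relation holds *for almost all $n$* if it holds along a set $D\subset\mathbf N$ with $\ell_j^{-1}\sum_{n\le j,\,n\in D}1/n\to1$. Recall that a bounded sequence $y_n\ge0$ tends to zero for almost all $n$ iff $\ell_j^{-1}\sum_{n\le j}y_n/n\to0$.

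**Definition 2.1** *A Markov kernel $Q=(Q_P)$ from $\mathfrak P$ to $\mathbf R$ is attained by $\kappa^{(n)}$, $n\in\mathbf N$, if*

$$\int d(P^n\circ W_n,Q_P)\,\Pi(dP)\to0\qquad\text{for almost all }n.\tag{2.2}$$

*It is attainable if it is attained by some estimator sequence.*

In particular, $Q$ is attained if $P^n\circ W_n\Rightarrow Q_P$ for $\Pi$-a.a. $P$. No uniformity is required, and no continuity of $P\mapsto Q_P$.

**Theorem 2.2** *Assume that the rate has index $1/2$ and that at least one kernel is attainable. Then there is a measurable function $\sigma^2:\mathfrak P\to[0,\infty)$, unique $\Pi$-a.e., with the following property. A kernel $Q$ is attainable if and only if there are probability measures $M_P$ such that*

$$Q_P=N_{(0,\sigma^2(P))}*M_P\qquad\text{for }\Pi\text{-a.a. }P.\tag{2.3}$$

*In particular, $N_{(0,\sigma^2)}$ is attainable.*

The next theorem decomposes the estimators themselves.

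**Theorem 2.3** *Assume that the rate has index $1/2$ and that $\kappa^{(n)}$, $n\in\mathbf N$, attains some kernel $Q$. Then there are estimators $\kappa_*^{(n)}$ and measurable functions $g_n(x,P)$, with $\int g_n(\cdot,P)\,dP=0$ and $\sigma_n^2(P):=\int g_n(\cdot,P)^2dP<\infty$, such that $Z_n:=c_n(\kappa_*^{(n)}-\kappa(P))$ fulfills, for almost all $n$,*

$$\iint 1\wedge\Big|Z_n-n^{-1/2}\sum_{l=1}^n g_n(x_l,P)\Big|\,dP^n\,\Pi(dP)\to0,\tag{2.4$'$}$$

$$\int d\Big(P^n\circ(Z_n,W_n-Z_n),\ N_{(0,\sigma_n^2(P))}\otimes P^n\circ(W_n-Z_n)\Big)\,\Pi(dP)\to0.\tag{2.4$''$}$$

The function $\sigma^2$ is also a bound of Cramér-Rao type. Let $L_u(y):=y1_{[-u,u]}(y)$, and consider the conditions

$$\lim_{u\to\infty}\limsup_{n\to\infty}\Big|\int L_u(W_n)\,dP^n\Big|=0,\qquad v(P):=\lim_{u\to\infty}\limsup_{n\to\infty}\int L_u(W_n)^2dP^n<\infty.\tag{2.5}$$

The first is asymptotic unbiasedness at $P$ in the sense of Pfanzagl (2001). The second uses $\limsup$ where that paper uses $\liminf$.

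**Corollary 2.4** *Assume that the rate has index $1/2$ and that, for $\Pi$-a.a. $P$, the sequence $P^n\circ W_n$ is tight and fulfills (2.5). Then $N_{(0,v)}$ is attainable. Hence Theorem 2.2 applies, and $v\ge\sigma^2$ $\Pi$-a.e.*

Under an integrability condition, the estimators of Theorem 2.3 solve an explicit least squares problem. For $\lambda\ge1$ let $\kappa^{(n)}_\lambda$ minimize

$$\int\big[\operatorname{Var}_P T+\lambda\,(E_PT-\kappa(P))^2\big]\,\Pi(dP)\tag{2.6}$$

among all estimators $T$ based on $n$ observations. Since (2.6) is a squared Hilbert norm of $T-\kappa$, equivalent to the $L_2$-norm, a unique minimizer exists as soon as (2.6) is finite for some $T$. For $\lambda=1$ it is the posterior mean.

**Addendum 2.5** *Assume in Theorem 2.3 that the family $\{Q_P\}$ is tight and that $W_n^2$, $n\in\mathbf N$, is uniformly integrable under $P^n(dx)\Pi(dP)$. Then one may take $\kappa_*^{(n)}=\kappa^{(n)}_{\lambda_n}$, for suitable constants $\lambda_n$.*

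For the proofs we introduce a random sample size. For $j\in\mathbf N$ let $\nu$ have the distribution

$$\mathbf P_j\{\nu=n\}=1/(n\ell_j),\qquad 1\le n\le j.$$

Let $P$ have the distribution $\Pi$, independently of $\nu$. Given $(\nu,P)$, let $x_1,\dots,x_\nu$ be a sample from $P$. We write $\mathbf E$ for the expectation under $\mathbf P_j$, and $E_P$ for the conditional expectation given $(\nu,P)$. Limits refer to $j\to\infty$ in an infinite set $J\subset\mathbf N$, and the index $j$ is mostly suppressed. Observe that $\nu\to\infty$ in probability.

A *variable* $Y$ is a sequence of measurable functions $Y_j(\nu,P,x_1,\dots,x_\nu)$, $j\in J$. It is a *statistic* if these functions do not depend on $P$. We write $Y\approx Y'$ if $Y-Y'\to0$ in probability, and we call $Y$ *observable* if $Y\approx S$ for some statistic $S$.

For fixed $k$ let $m:=\lfloor\nu/k\rfloor$, and define the *block copies*

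$$Y^{[l]}:=Y_j(m,P,x_{(l-1)m+1},\dots,x_{lm}),\qquad l=1,\dots,k,$$

with $Y^{[l]}:=0$ if $m=0$. Given $(\nu,P)$, they are i.i.d. For $n\ge1$ we have

$$\mathbf P_j\{m=n\}\le\mathbf P_j\{\nu=n\},$$

because $\sum_{r=kn}^{kn+k-1}1/r\le1/n$. Since $\mathbf P_j\{m=0\}\to0$, the variational distance between the distributions of $m$ and $\nu$ tends to zero. Hence

$$\mathbf E|Y^{[l]}|\le\mathbf E|Y|,\qquad\text{and}\qquad Y^{[l]}\approx0\iff Y\approx0.\tag{2.7}$$

The following rules will be used without further mention.

* The observable variables form a linear space. It is closed under taking block copies and under multiplication by tight functions of $\nu$.
* A continuous function of finitely many tight observable variables is observable.
* Every fixed measurable function of $P$ is observable (Lemma 5.1).
* Suppose that the $Y_k'$ are observable and that $\lim_k\limsup_j\mathbf E(1\wedge|Y_k-Y_k'|)=0$. Then $Y_{k_j}$ is observable if $k_j\to\infty$ slowly enough.

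We call $Z$ a *centred error* if

$$E_PZ=0,\qquad\limsup_j\mathbf EZ^2<\infty,\qquad c_\nu\kappa(P)+Z\text{ is observable}.$$

The last condition says that $Z$ agrees asymptotically with the standardized error of an estimator.

**Proposition 2.6** *Let the rate have index $1/2$. Assume there is a centred error $Z_0$ along $J$ with $E_PZ_0^2\le b(P)$, where $b$ is bounded and measurable. Then there is a centred error $Z$ along an infinite set $J'\subset J$ such that the following holds along $J'$, with $\Sigma:=E_PZ^2$.*

*(a) $\lim_{u\to\infty}\limsup_j\mathbf E Z^21_{\{|Z|>u\}}=0$, and every centred error $Z'$ fulfills*
$$\mathbf E(Z'-Z)^2=\mathbf EZ'^2-\mathbf EZ^2+o(1).$$

*(b) For every $k$, $\mathbf E\big(Z-k^{-1/2}\sum_{l\le k}Z^{[l]}\big)^2\to0$ and $\Sigma^{[1]}\approx\Sigma$.*

*(c) $E_Pe^{itZ}\approx e^{-t^2\Sigma/2}$ for $t\in\mathbf R$. Moreover, $\mathbf E\big(Z-\nu^{-1/2}\sum_{l\le\nu}g(x_l)\big)^2\to0$ for certain functions $g=g_j(\cdot,\nu,P)$ with $\int g\,dP=0$.*

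*(d) $\Sigma$ is observable, and $(\Sigma-b(P))^+\approx0$.*

*(e) If $Y$ is bounded and observable and $E_PY\approx0$, then $E_P(Ye^{itZ})\approx0$ for $t\in\mathbf R$.*

We first derive the results stated above, and then prove the proposition.

**Proof of Theorem 2.3** (i). Let $\psi:=\tanh$. Define $y_P$ and $\beta_P>0$ by

$$\psi(y_P)=\int\psi\,dQ_P,\qquad\beta_P:=\int\psi'\,dQ_P.$$

By Lemma 5.1 we may treat the sets of a countable partition of $\mathfrak P$ separately. Hence we assume that $\beta_P\ge\beta>0$ for all $P$.

Let $\Delta_n$ be the infimum, over $\kappa_*^{(n)}$ and $g_n$, of the sum of the left sides of (2.4′) and (2.4″). We have to show that $\mathbf E\Delta_\nu\to0$. It suffices to show that every infinite set $J$ has an infinite subset along which this holds.

(ii). We construct a centred error. Let $h_k(w_1,\dots,w_k;y)$ be the unique solution $h$ of

$$k^{-1}\sum_{l\le k}\psi(w_l-h)=\psi(y).$$

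The function $h_k$ is continuous, and it is equivariant under common shifts of the $w_l$. If the $w_l$ are i.i.d. with distribution $Q_P$, then $h_k(w;y_P)\to0$ in probability as $k\to\infty$, by monotonicity. As $\psi''$ is bounded, a Taylor expansion gives

$$k^{1/2}h_k(w;y_P)-\beta_P^{-1}k^{-1/2}\sum_{l\le k}(\psi(w_l)-\psi(y_P))\to0\quad\text{in probability}.\tag{2.8}$$

Let $W:=W_\nu$ and $H_k:=h_k(W^{[1]},\dots,W^{[k]};y_P)$. These variables are tight, and

$$c_m\kappa(P)+H_k=\big(c_m\kappa(P)+W^{[1]}\big)+h_k\big(0,W^{[2]}-W^{[1]},\dots,W^{[k]}-W^{[1]};y_P\big)$$

is observable. Multiplying by $c_\nu/c_m$ and using (2.1), we find that $c_\nu\kappa(P)+k^{1/2}H_k$ is observable. Put

$$V_k:=\beta_P^{-1}k^{-1/2}\sum_{l\le k}\big(\psi(W^{[l]})-E_P\psi(W^{[l]})\big).$$

By (2.2) and (2.7), the conditional distribution of $W^{[l]}$ converges to $Q_P$ in probability. Hence (2.8) and dominated convergence imply

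$$\lim_k\limsup_j\mathbf E\big(1\wedge|V_k-k^{1/2}H_k|\big)=0.$$

If $k_j\to\infty$ slowly enough, $Z_0:=V_{k_j}$ is therefore a centred error, and $E_PZ_0^2\le\beta^{-2}$. Let $J'$, $Z$ and $\Sigma$ be given by Proposition 2.6.

(iii). Take $k=2$. The difference $W^{[1]}-Z^{[2]}$ is tight and observable. By (d), so is the bounded variable

$$Y:=\exp[is(W^{[1]}-Z^{[2]})]-\hat Q_P(s)e^{-s^2\Sigma/2}.$$

The two blocks are conditionally independent, so (b) and (c) give $E_PY\approx0$. We apply (e) to the real and imaginary parts of $Y$, with $\sqrt2\,t$ in place of $t$. Since $\sqrt2\,Z\approx Z^{[1]}+Z^{[2]}$, the result is

$$E_P\exp[isW^{[1]}+itZ^{[1]}]\;e^{-(t-s)^2\Sigma/2}\approx\hat Q_P(s)\,e^{-s^2\Sigma/2}\,e^{-t^2\Sigma}.$$

Here $\Sigma$ is tight and may be replaced by $\Sigma^{[1]}$. By (2.7),

$$E_P\exp[isW+itZ]\approx\hat Q_P(s)\exp[-(t^2+2st)\Sigma/2].$$

Replacing $t$ by $t-s$, we obtain

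$$E_P\exp[itZ+is(W-Z)]\approx e^{-t^2\Sigma/2}\,\hat Q_P(s)e^{s^2\Sigma/2}\approx e^{-t^2\Sigma/2}\,E_P\exp[is(W-Z)],$$

where the second relation follows from the first with $t=0$. Let $R$ and $M$ be the conditional distributions of $(Z,W-Z)$ and of $W-Z$. Lemma 5.2 yields

$$d(R,\ N_{(0,\Sigma)}\otimes M)\approx0.\tag{2.9}$$

Now choose a statistic $S\approx c_\nu\kappa(P)+Z$. Use the estimator $S/c_\nu$ and the function $g$ from (c), for which $\int g^2dP\approx\Sigma$. Then (c) and (2.9) show that $\mathbf E\Delta_\nu\to0$ along $J'$. ∎

**Proof of Theorem 2.2** (i). Let $\delta_n(Q)$ be the infimum of the integral in (2.2) over all estimators. Then $Q$ is attainable iff $\mathbf E\delta_\nu(Q)\to0$.

In the situation of Proposition 2.6, every measurable $f:\mathfrak P\to[0,\infty)$ satisfies

$$(\Sigma-f(P))^+\approx0\quad\Longrightarrow\quad\mathbf E\,\delta_\nu(N_{(0,f)})\to0\ \text{ along }J'.\tag{2.10}$$

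To see this, let $\zeta$ be standard normal, obtained from a new randomization, and put $Z':=Z+\zeta\sqrt{(f(P)-\Sigma)^+}$. By (d), $c_\nu\kappa(P)+Z'$ is observable. By (c) and Lemma 5.2, the conditional distribution of $Z'$ converges to $N_{(0,f(P))}$ in probability.

(ii). Let $Q$ be attainable, and let $\gamma(Q_P)$ be the variance of the largest normal factor of $Q_P$ (Lemma 5.3). We claim that $N_{(0,\gamma(Q_P))}$ is attainable.

We use the reduction and the notation of the preceding proof, with $J$ arbitrary. From (2.2) and (2.9),

$$\eta:=d(Q_P,\ N_{(0,\Sigma)}*M)\approx0.$$

Let $F_t$ be the closed set of distributions with the factor $N_{(0,t)}$. On the event $\{\Sigma\ge t>\gamma(Q_P)\}$ we have $0<d(Q_P,F_t)\le\eta$. Since the distribution of $P$ does not depend on $j$, the probability of this event tends to zero. Letting $t$ run through a fine finite grid and using the tightness of $\Sigma$, we get $(\Sigma-\gamma(Q_P))^+\approx0$. As $J$ was arbitrary, the claim follows from (2.10).

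(iii). Let $\mathcal V$ be the set of all measurable $f\ge0$ for which $N_{(0,f)}$ is attainable. It is nonempty by (ii), and closed under finite minima by Lemma 5.1. It is closed under decreasing limits, because

$$|\delta_n(Q)-\delta_n(Q')|\le\int d(Q_P,Q'_P)\,\Pi(dP).$$

Hence $\mathcal V$ contains its essential infimum, which we call $\sigma^2$. If $Q$ is attainable, then $\gamma(Q_P)\ge\sigma^2(P)$ a.e. by (ii). This is (2.3).

(iv). Conversely, assume (2.3). Since $\hat M_P(s)=\hat Q_P(s)e^{s^2\sigma^2(P)/2}$, we may take $M$ to be a kernel. Let $f(P,u)$ be the quantile function of $M_P$, evaluated at a new uniform variable $u$. By Lemma 5.1 there are statistics $f_n\to f(P,u)$ in probability. Adding $f_n/c_n$ to an estimator sequence which attains $N_{(0,\sigma^2)}$, we attain $Q$. Uniqueness of $\sigma^2$ is immediate from the equivalence just proved. ∎

**Proof of Corollary 2.4** By Lemma 5.1 we may assume that $v$ is bounded. Let $W:=W_\nu$. By (2.5) and Fatou's lemma,

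$$\lim_{u\to\infty}\limsup_j\mathbf E\big(1\wedge|E_PL_u(W)|\big)=0,$$

and $(E_PL_u(W)^2-v(P))^+\approx0$ for every $u$. If $u_j\to\infty$ slowly enough, the variable $V:=L_{u_j}(W)-E_PL_{u_j}(W)$ therefore fulfills $V\approx W$ and $(E_PV^2-v(P))^+\approx0$.

Let $Z_0:=V$ if $E_PV^2\le v(P)$, and $Z_0:=V\,(v(P)/E_PV^2)^{1/2}$ otherwise. Then $Z_0\approx W$, so $Z_0$ is a centred error with $E_PZ_0^2\le v(P)$. Apply Proposition 2.6 with $b=v$ and $J$ arbitrary, and use (d) and (2.10). ∎

**Proof of Addendum 2.5** Tightness implies $\inf_P\beta_P>0$, so no partition is needed in the proof of Theorem 2.3. In that proof, choose a statistic $S\approx Z-W$. By (a) and the assumption, $(Z-W)^2$ is asymptotically uniformly integrable. After truncating $S$ at a slowly increasing level, we thus have $\mathbf E(W+S-Z)^2\to0$.

Multiply (2.6) by $c_\nu^2$ and average over $\nu$. For the estimator $\kappa^{(\nu)}+S/c_\nu$ the result is $\mathbf EZ^2+o(1)$, provided $\lambda=\lambda_j\to\infty$ slowly enough. The minimizer $\kappa^{(\nu)}_{\lambda_j}$ does at least as well. Its standardized bias therefore tends to zero in $L_2$, and its standardized deviation from its expectation is a centred error $Z'$ with $\mathbf EZ'^2\le\mathbf EZ^2+o(1)$. By (a), $Z'\approx Z$. Hence the proof of Theorem 2.3 remains valid if the infimum defining $\Delta_n$ is restricted to the estimators $\kappa^{(n)}_\lambda$. ∎

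**Proof of Proposition 2.6** (i). Let $v_0$ be the infimum of $\liminf_j\mathbf EZ^2$ over all centred errors $Z$ along all infinite subsets of $J$. For each $r\in\mathbf N$ we can choose one of these errors, a statistic $S$ and an index $j_r>j_{r-1}$ such that, at $j=j_r$,

$$\mathbf EZ^2<v_0+1/r\qquad\text{and}\qquad\mathbf E\big(1\wedge|c_\nu\kappa(P)+Z-S|\big)<1/r.$$

The selected terms form a centred error $Z$ along $J':=\{j_r:r\in\mathbf N\}$, with $\mathbf EZ^2\to v_0$. From now on all limits are taken along $J'$.

Let $Y$ be observable, with $\limsup\mathbf EY^2<\infty$ and $E_PY\approx0$. Then $Z+t(Y-E_PY)$ is a centred error for every $t\in\mathbf R$, so the lower limit of its second moment is at least $v_0$. Expanding the square and letting $t\to0$ from either side, we get

$$\mathbf E(ZY)\to0.\tag{2.11}$$

With $Y=Z'-Z$ this gives the second part of (a). For any $u_j\to\infty$ we may also take $Y=Z1_{\{|Z|>u_j\}}$, because $\mathbf E|Y|\to0$. This gives the first part.

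(ii). The variables $c_m\kappa(P)+Z^{[l]}$ are observable. Average them and multiply by $c_\nu/c_m\approx k^{1/2}$. This shows that

$$A_k:=k^{-1/2}\sum_{l\le k}Z^{[l]}$$

is a centred error. We have $E_PA_k^2=\Sigma^{[1]}$, so $\mathbf EA_k^2\le\mathbf EZ^2$ by (2.7). Now (a) implies $\mathbf E(A_k-Z)^2\to0$, and hence $\mathbf E|\Sigma^{[1]}-\Sigma|\to0$. This proves (b).

(iii). The usual expansion of characteristic functions gives

$$\big|E_Pe^{itA_k}-e^{-t^2\Sigma^{[1]}/2}\big|\le E_P\min\big\{|tZ^{[1]}|^2,\ k^{-1/2}|tZ^{[1]}|^3\big\}+t^4(\Sigma^{[1]})^2/(8k).$$

By (a) and (2.7), the right side tends to zero in probability if first $j\to\infty$ and then $k\to\infty$. Together with (b), this proves the first part of (c).

If the observations are permuted in a way depending only on $(j,\nu)$, then $A_k$ turns into another centred error with the same second moment. By (a), its $L_2$-distance from $Z$ tends to zero. This holds in particular for the permutations which maximize the distance for each $(j,\nu)$. By Jensen's inequality, the average $U_k$ of $A_k$ over all permutations therefore fulfills $\mathbf E(Z-U_k)^2\to0$.

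Given $(\nu,P)$, $k^{-1/2}U_k$ is a U-statistic of degree $m$ whose kernel has mean zero and variance at most $\Sigma^{[1]}$. In its orthogonal decomposition, the term of order $r$ has $\binom mr/\binom\nu r\le k^{-r}$ times the variance of the corresponding term of the kernel (cf. Hoeffding, 1948). Hence the nonlinear part of $U_k$ has second moment at most $\mathbf EZ^2/k$.

Since $k$ is arbitrary, the $L_2$-distance of $Z$ from the space of centred sums $\nu^{-1/2}\sum_l g(x_l)$ tends to zero. The projection onto this space is given by the measurable function $g(x)=\nu^{-1/2}\sum_lE_P(Z\mid x_l=x)$. This completes the proof of (c).

(iv). The empirical variance

$$S_k^2:=k^{-1}\sum_{l\le k}(Z^{[l]})^2-k^{-1}A_k^2$$

is a continuous function of the differences $Z^{[l]}-Z^{[1]}$, and is therefore observable. For every $u$,

$$\mathbf E|S_k^2-\Sigma^{[1]}|\le u^2k^{-1/2}+2\,\mathbf EZ^21_{\{|Z|>u\}}+k^{-1}\mathbf EZ^2.$$

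By (a) and (b), $\Sigma$ is observable.

Let $\chi:=1\wedge(\Sigma-b(P))^+$ and apply (2.11) with $Y=\chi\,(Z-Z_0)$. Since $E_P(ZZ_0)\le(\Sigma+b(P))/2$, we obtain

$$0\le\mathbf E\big(\chi\,(\Sigma-b(P))\big)\le2\,\mathbf E(ZY)\to0.$$

This proves (d).

(v). Next we arrange that $Z$ has moments of all orders. Let $B:=\sup b$, and let $\mu_p$ be the $p$-th absolute moment of $N_{(0,1)}$. By (c) and (d), every limit distribution of $Z$ is a mixture of centred normal distributions with variances at most $B$. Hence $\limsup_j\mathbf E|L_u(Z)|^p\le B^{p/2}\mu_p$ for all $u$ and $p$. This remains true, for all $p\in\mathbf N$, if $u=u_j\to\infty$ slowly enough.

Replace $Z$ by $L_{u_j}(Z)-E_PL_{u_j}(Z)$. By (a), the change tends to zero in $L_2$. So the new $Z$ is a centred error fulfilling (2.11) and (a)–(d), and in addition

$$\limsup_j\mathbf E|Z|^p\le(4B)^{p/2}\mu_p\qquad\text{for }p\in\mathbf N.\tag{2.12}$$

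(vi). Call $Y$ *null* if it is observable, $E_PY\approx0$, and $\limsup_j\mathbf E|Y|^p<\infty$ for all $p$. We show by induction on $r$ that

$$E_P(YZ^r)\approx0\qquad\text{for every null }Y.\tag{2.13}$$

For $r=0$ this is part of the definition. For $r=1$ we may assume that $E_PY=0$. Using three blocks, put

$$Y':=Y^{[1]}\,Y^{[2]}\,(Z^{[2]}-Z^{[3]}).$$

This variable is null, so $\mathbf E(A_3Y')\to0$ by (2.11) and (b). By conditional independence of the blocks,

$$\sqrt3\,E_P(A_3Y')=\big(E_P(Y^{[1]}Z^{[1]})\big)^2.$$

Hence $E_P(Y^{[1]}Z^{[1]})\approx0$, and (2.7) gives (2.13) for $r=1$.

Assume now that (2.13) holds for all exponents up to some $r\ge1$. Using two blocks, put

$$Y'':=Y^{[1]}\,(Z^{[1]}-Z^{[2]})^r.$$

This variable is observable. By the binomial formula and the induction hypothesis, it is null. The case $r=1$, together with (b), yields

$$E_P\Big(Y^{[1]}\,(Z^{[1]}-Z^{[2]})^r\,(Z^{[1]}+Z^{[2]})\Big)\approx0.$$

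Expand the product. Every term containing $Z^{[1]}$ to a power at most $r$ is $\approx0$, by the induction hypothesis. The only remaining term is $E_P\big(Y^{[1]}(Z^{[1]})^{r+1}\big)$. In view of (2.7), this proves (2.13) for $r+1$.

(vii). If $Y$ is as in (e), say $|Y|\le1$, then

$$|E_P(Ye^{itZ})|\le\sum_{r<p}\frac{|t|^r}{r!}|E_P(YZ^r)|+\frac{|t|^p}{p!}E_P|Z|^p.$$

Assertion (e) follows from (2.12) and (2.13), since $|t|^p(4B)^{p/2}\mu_p/p!\to0$ as $p\to\infty$. ∎

## 3 Applications to LAN-families

The bound $\sigma^2$ depends on the null sets of $\Pi$. It vanishes, for instance, if $\Pi$ is discrete. To compare it with the classical bound, the prior has to be spread out along the paths from which that bound is computed.

Let $H^2(P,P'):=1-\int\sqrt{dP\,dP'}$. For measurable maps $\tau_n:\mathfrak P\to\mathfrak P$ put

$$a_n(P):=(8n)^{1/2}H(P,\tau_nP),\qquad r_n(P):=c_n|\kappa(\tau_nP)-\kappa(P)|.$$

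We call $\tau_n$, $n\in\mathbf N$, a *perturbation* if

* the images of $\Pi$ under $\tau_n$ are contiguous to $\Pi$, and
* $0<\liminf a_n\le\limsup a_n<\infty$ $\Pi$-a.e.

Contiguity holds for the parameter shifts $\vartheta\mapsto\vartheta+n^{-1/2}h$ if the prior has a Lebesgue density, or if it is Gaussian and $h$ belongs to its Cameron-Martin space.

**Theorem 3.1** *Under the assumptions of Theorem 2.2, every perturbation fulfills*

$$\sigma(P)\ge\liminf_{n\to\infty}r_n(P)/a_n(P)\qquad\text{for }\Pi\text{-a.a. }P.\tag{3.1}$$

**Proof** Apply Lemma 5.4 to an estimator sequence attaining $N_{(0,\sigma^2)}$. ∎

**Remark 3.1** Let $c_n=n^{1/2}$, and assume that $\kappa$ has the canonical gradient $\kappa_P^*$. If $\tau_nP$ is a Hellinger differentiable path with tangent $g_P\ne0$, then

$$a_n^2\to\int g_P^2\,dP\qquad\text{and}\qquad r_n\to\Big|\int g_P\kappa_P^*\,dP\Big|.$$

Assume that the tangents of countably many such perturbations are dense in the tangent space at $\Pi$-a.a. $P$. Then (3.1) gives $\sigma^2(P)\ge\int(\kappa_P^*)^2dP$ a.e. Equality holds if an estimator sequence exists which is efficient in the usual sense. In this case (2.3) is the familiar almost everywhere Convolution Theorem.

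In general, $\sigma^2$ cannot be read off from paths, or from pairs of probability measures. The following example is in the spirit of Ritov and Bickel (1990).

**Example 3.1** For $\xi_r\in\{0,1\}$ and $\eta_{rl}\in\{-1,1\}$ let $G$ be the discrete distribution with

$$G\{(r,l,e)\}=2^{-11r-1}(1+\xi_r\eta_{rl}e/2),\qquad r\in\mathbf N,\quad1\le l\le2^{10r},\quad e=\pm1.$$

Let $P=N_{(\vartheta,1)}\otimes G$, where $\vartheta=\sum_r\xi_r2^{-r}$. We estimate $\kappa(P)=\vartheta$ at the rate $n^{1/2}$. Under $\Pi$, all $\xi_r$ and $\eta_{rl}$ are independent and uniformly distributed.

If $\xi$ and $\xi'$ first differ at $r$, then $|\vartheta-\vartheta'|\le2^{1-r}$, whereas $H^2(P,P')$ is at least a constant times $2^{-r}$. Hence

$$|\kappa(P)-\kappa(P')|\le C\,H^2(P,P'),$$

and the tangent space bound is zero at every $P$. We shall show that, nevertheless, $\sigma^2=1$ a.e.

The sample mean shows that $\sigma^2\le1$. Let $r_0:=\lceil\frac14\log_2n\rceil$, and disclose all $\xi_r$ and $\eta_{rl}$ with $r\le r_0$. The probability that some cell $(r,l)$ with $r>r_0$ is observed twice is at most $n^22^{-10r_0}\to0$. After averaging over the remaining signs, the probability of any sample from $G$ without such a repetition does not depend on the remaining $\xi_r$.

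Up to a vanishing variational distance, we are thus estimating a normal mean which is uniformly distributed on a known interval of length of order $n^{-1/4}$. Its posterior distribution is asymptotically normal with variance $1/n$. Hence every estimator sequence fulfills

$$\limsup_{n\to\infty}\int P^n\{|W_n|\le1\}\,\Pi(dP)\le N_{(0,1)}[-1,1].$$

Since $N_{(0,\sigma^2)}$ is attainable and $\sigma^2\le1$, this forces $\sigma^2=1$ a.e.

The next example shows that Theorem 2.2 becomes false if "almost all $n$" is replaced by "all $n$" in Definition 2.1.

**Example 3.2** Let $P=N_{(\vartheta,1)}$ with $\vartheta=\sum_r\xi_re_r$, where $e_r=4^{-r^2}$ and the $\xi_r$ are independent fair signs under $\Pi$. Again $\kappa(P)=\vartheta$ and $c_n=n^{1/2}$. Let $Q$ have the density $\frac14e^{-|y|/2}$ and the distribution function $F$. Since $\hat Q(s)=(1+4s^2)^{-1}$, it has no nondegenerate normal factor. We construct estimators with limit distribution $Q$, at every $P$ and along all $n$.

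Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By concavity, $\varphi(\Phi^{-1}(u))\ge(2/\pi)^{1/2}\min\{u,1-u\}$. Since $F'=\frac12\min\{F,1-F\}$, the function $\Phi^{-1}\circ F$ has a derivative less than one. Therefore

$$F(F^{-1}(u)+2a)\le\Phi(\Phi^{-1}(u)+2a)\qquad\text{for }a>0,\ 0<u<1.$$

These are the powers of the best level $u$ tests between the shifts by $-a$ and $a$ of $Q$ and of $N_{(0,1)}$, respectively. For pairs of probability measures, such an ordering of the powers implies that one pair is the image of the other under a Markov kernel (Blackwell, 1953). So there is a kernel which maps $N_{(\pm a,1)}$ to $Q$ shifted by $\pm a$.

Given $n$, choose $r$ such that $e_re_{r+1}<1/n\le e_{r-1}e_r$. Then $n^{1/2}e_{r-1}\to\infty$ and $n^{1/2}e_{r+1}\to0$. Hence the sample mean $\bar x$ identifies $\vartheta':=\sum_{l<r}\xi_le_l$ with probability tending to one. With $a=n^{1/2}e_r$, the distribution of $n^{1/2}(\bar x-\vartheta')$ is within a vanishing variational distance of $N_{(\xi_ra,1)}$. Apply the kernel to this statistic, obtaining $y$. The estimator $\vartheta'+n^{-1/2}y$ has the limit distribution $Q$.

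A version of Theorem 2.2 for all $n$ would now yield estimators with $W_n\to0$ in probability. But for $n=e_r^{-2}$, changing the sign $\xi_r$ shifts $n^{1/2}\bar x$ by only 2. For these $n$, every estimator has $\int P^n\{|W_n|\ge1\}\,\Pi(dP)\ge\Phi(-1)$.

**Remark 3.2** Theorem 2.2 fails for rates of index 1. Consider the uniform distributions on $(0,\vartheta)$, with $c_n=n$ and a prior having a Lebesgue density. The sample maximum has a limit distribution concentrated on a half line, hence without a nondegenerate normal factor. Yet the point mass at zero is not attainable, by Lemma 5.4 applied with $\vartheta\mapsto\vartheta+1/n$.

## 4 Applications to nonparametric problems

If the index is less than $1/2$, combining $k$ blocks reduces the standardized variance by the factor $k^{2\alpha-1}$. The argument is then much simpler, and no sample sizes need be excluded.

**Theorem 4.1** *Let the rate have index $\alpha\in[0,1/2)$. Let $\mathfrak P_0\subset\mathfrak P$ be measurable, and let $P^n\circ W_n$, $n\in\mathbf N$, be tight for every $P\in\mathfrak P_0$. Assume one of the following conditions.*

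*(A) $P^n\circ W_n$ converges weakly for every $P\in\mathfrak P_0$.*

*(B) There are probability measures $R_n$, computed from $x_1,\dots,x_n$, such that $d(R_n,P^n\circ W_n)\to0$ in $P^n$-probability for every $P\in\mathfrak P_0$.*

*(C) Condition (2.5) holds for every $P\in\mathfrak P_0$.*

*Then there are estimators $T_{k,n}$, not depending on a prior, such that*

$$\lim_{k\to\infty}\limsup_{n\to\infty}P^n\{c_n|T_{k,n}-\kappa(P)|>\varepsilon\}=0\qquad\text{for all }P\in\mathfrak P_0,\ \varepsilon>0.\tag{4.1}$$

*For every $\Pi$ there is a sequence $k_n$ such that, for $\Pi$-a.a. $P\in\mathfrak P_0$,*

$$c_n(T_{k_n,n}-\kappa(P))\to0\qquad\text{in }P^n\text{-probability}.\tag{4.2}$$

*If in (A) the limit does not depend on $P$ and the convergence is uniform on $\mathfrak P_0$, then (4.2) can be achieved uniformly on $\mathfrak P_0$.*

Condition (B) says that the error distribution can be estimated consistently, by the bootstrap or by any other method.

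**Proof** (i). Condition (A) implies (B), by subsampling (Politis and Romano, 1994). Choose $b_n\to\infty$ with $b_n/n\to0$ and $c_{b_n}/c_n\to0$. Let $R_n$ be the empirical distribution of $c_{b_n}(\kappa^{(b_n)}-\kappa^{(n)})$, with $\kappa^{(b_n)}$ evaluated on $\lfloor n/b_n\rfloor$ disjoint blocks. Since $c_{b_n}(\kappa^{(n)}-\kappa(P))\to0$ in probability, (B) follows from the law of large numbers.

(ii). Let $m:=\lfloor n/k\rfloor$, let $t_1,\dots,t_k$ be the values of $\kappa^{(m)}$ on $k$ disjoint blocks, and put $w_l:=c_m(t_l-\kappa(P))$. Under (B), with $\psi=\tanh$, define $T_{k,n}$ as the solution $t$ of

$$k^{-1}\sum_{l\le k}\psi(c_m(t_l-t))=\int\psi\,dR_m.$$

The right side differs from $E_P\psi(w_1)$ by a term tending to zero in probability. By tightness, there is $\beta=\beta(P)>0$ such that $E_P\psi'(w_1-y)\ge\beta$ for $|y|\le1$ and all large $m$.

Let $0<y\le1$. If $c_m(T_{k,n}-\kappa(P))>y$, then $k^{-1}\sum_l\psi(w_l-y)$ exceeds $\int\psi\,dR_m$, while its expectation is at most $E_P\psi(w_1)-\beta y$. By Chebyshev's inequality, the upper limit of the probability of this event is at most $4/(k\beta^2y^2)$. The other tail is treated in the same way. Taking $y=\varepsilon k^{-\alpha}/2$ with $\varepsilon\le1$, we obtain from (2.1)

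$$\limsup_{n\to\infty}P^n\{c_n|T_{k,n}-\kappa(P)|>\varepsilon\}\le32\,k^{2\alpha-1}/(\beta\varepsilon)^2.\tag{4.3}$$

(iii). Under (C) let $T_{k,n}$ be the average of the $t_l$. The probability in (4.1) is at most

$$k\,P^m\{|w_1|>u\}+\varepsilon^{-2}(c_n/c_m)^2\big[(E_PL_u(w_1))^2+k^{-1}E_PL_u(w_1)^2\big].$$

Letting $n\to\infty$ and then $u\to\infty$, we get the bound $k^{2\alpha-1}v(P)/\varepsilon^2$. Thus (4.1) holds in all cases.

(iv). Let $e_{k,n}(P):=E_P(1\wedge c_n|T_{k,n}-\kappa(P)|)$. By (4.1) and dominated convergence, there are integers $k(r)$ and $n(1)<n(2)<\cdots$ such that

$$\int_{\mathfrak P_0}\sup_{n\ge n(r)}e_{k(r),n}\,d\Pi<2^{-r}.$$

The integrands are summable a.e. This gives (4.2), with $k_n:=k(r)$ for $n(r)\le n<n(r+1)$.

In the uniform case take $R_m$ equal to the common limit. Then (4.3) holds uniformly on $\mathfrak P_0$, with a common $\beta$, and it suffices to let $k_n\to\infty$ slowly. ∎

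To turn this into an impossibility result, one only needs to know that the rate cannot be improved. No condition on the shape of a modulus of continuity is required.

**Corollary 4.2** *Let the rate have index $\alpha\in[0,1/2)$, and assume there is a perturbation with $\liminf r_n>0$ $\Pi$-a.e. Fix any estimator sequence, and any sequence $R_n$ as in (B). Then the set of all $P$ at which $P^n\circ W_n$ is tight and has one of the properties in (A), (B), (C) is a $\Pi$-null set.*

**Proof** For each of the three properties the set in question is measurable. Take it as $\mathfrak P_0$ in Theorem 4.1. By (4.2), Lemma 5.4 applies with $A=\mathfrak P_0$ and $f=0$. Hence $\liminf r_n/a_n=0$ a.e. on $\mathfrak P_0$, so that $\Pi(\mathfrak P_0)=0$. ∎

**Example 4.1** Let $s\in\mathbf N$. Let $\phi$ be a smooth function with support in $[-1,1]$ and integral zero, which equals 1 on $[-1/2,1/2]$. For independent fair signs $\xi_r$ consider the densities

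$$p(x)=\frac12-\frac x4+\varepsilon\sum_{r\ge1}\xi_r2^{-rs}\phi(2^rx),\qquad|x|\le1.$$

The derivatives of the summands live on disjoint sets. For small $\varepsilon$, all these densities are therefore decreasing and bounded away from zero, and their derivatives of order $s-1$ have a common Lipschitz constant. The functional is $p(0)$, and $c_n=n^{s/(2s+1)}$ is the optimal rate for this smoothness class.

Let $\tau_n$ change the sign $\xi_r$, where $2^{r(2s+1)}\le n<2^{(r+1)(2s+1)}$. This map preserves $\Pi$, and both $a_n$ and $r_n$ are eventually bounded away from zero and infinity. Hence Corollary 4.2 applies.

Pfanzagl (2000, 2001) excludes for such classes locally uniform convergence to a limit distribution, and locally uniform asymptotic unbiasedness with finite variance. Here, for any given estimator sequence attaining the rate, even the pointwise properties fail at almost every density. So does the consistency of any given method of estimating the error distribution.

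**Example 4.2** Let $\mathfrak P$ be a Hölder ball of densities on $[0,1]$, of order $s<1/4$, and let $\kappa(P)=\int p^2$. The optimal uniform rate is $n^{4s/(4s+1)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). The functional is Lipschitz with respect to $H$, so the modulus condition (4.3) of Pfanzagl (2001) fails at this rate. The last assertion of Theorem 4.1 shows, nevertheless, that no estimator sequence converges at this rate to a fixed limit distribution, uniformly on $\mathfrak P$.

## 5 Auxiliary results

The first part of the following lemma is essentially due to Doob (1949).

**Lemma 5.1** *Let $P$ have the distribution $\Pi$, let $x_1,x_2,\dots$ be i.i.d. with distribution $P$ given $P$, and let $u$ be an independent uniform variable.*

*(i) For every measurable real function $f(P,u)$ there are functions $f_n(x_1,\dots,x_n,u)$ converging to $f(P,u)$ in probability. If $f$ does not depend on $u$, neither do the $f_n$.*

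*(ii) Let $A_1,A_2,\dots$ be a measurable partition of $\mathfrak P$. If (2.2), or (2.4′) and (2.4″), can be achieved for each prior $\Pi(\cdot\mid A_r)$ with $\Pi(A_r)>0$, then they can be achieved for $\Pi$.*

**Proof** (i). Each $P(A)$ is the a.s. limit of relative frequencies. Hence $f(P,u)$ agrees a.s. with a measurable function of $(u,x_1,x_2,\dots)$. Apply the martingale convergence theorem to $\tanh f$.

(ii). By (i), the index $r$ with $P\in A_r$ can be estimated with an error probability tending to zero. Use the estimator belonging to the estimated index. Up to a vanishing term, each of the integrals in question is then the average, with weights $\Pi(A_r)$, of the corresponding integrals for the conditional priors. These are bounded, so the logarithmic means tend to zero by dominated convergence. ∎

**Lemma 5.2** *Let $R_j$, $R_j'$ be random probability measures on $\mathbf R^q$ whose expectations form tight sequences. If $\hat R_j(t)-\hat R'_j(t)\to0$ in probability for every $t$, then $d(R_j,R_j')\to0$ in probability.*

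**Proof** Convolve both measures with the centred normal distribution with covariance $\eta^2I$. This changes their distance by at most $2\eta q^{1/2}$. The resulting densities differ everywhere by at most

$$(2\pi)^{-q}\int|\hat R_j(t)-\hat R_j'(t)|\,e^{-\eta^2|t|^2/2}dt,$$

and the expectation of this bound tends to zero. By tightness, the expected mass outside a large ball is uniformly small. Hence the variational distance of the convolutions tends to zero in probability. Now let $\eta\to0$. ∎

**Lemma 5.3** *For $t\ge0$, the set $F_t$ of probability measures on $\mathbf R$ with the factor $N_{(0,t)}$ is weakly closed. The maximum $\gamma(Q):=\max\{t:Q\in F_t\}$ exists, and $\gamma$ is measurable.*

**Proof** Let $Q_r=N_{(0,t_r)}*M_r\Rightarrow Q$ and $t_r\to t$. Then $\hat M_r(s)\to\hat Q(s)e^{ts^2/2}$, so $Q\in F_t$ by Lévy's continuity theorem. Moreover, $Q\in F_t$ implies $|\hat Q(s)|\le e^{-ts^2/2}$, which bounds $t$. Hence the maximum exists, and $\{\gamma\ge t\}=F_t$ is closed. ∎

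The last lemma is a variant of the argument of Bahadur (1964). It holds for any rate.

**Lemma 5.4** *Let $A\subset\mathfrak P$ and $f:\mathfrak P\to[0,\infty)$ be measurable. Assume that*

$$e_n(P):=1_A(P)\,d(P^n\circ W_n,N_{(0,f(P))})\to0$$

*in $\Pi$-measure along some subsequence. Then every perturbation fulfills $\liminf r_n/a_n\le f^{1/2}$ $\Pi$-a.e. on $A$.*

**Proof** For every measurable real function $h$ we have $h(\tau_nP)\to h(P)$ in $\Pi$-measure. This is clear if $h$ is a continuous function of finitely many probabilities $P(B)$, since $H(P,\tau_nP)\to0$. Such functions are dense with respect to convergence in measure, and contiguity extends the assertion to all $h$. Contiguity also gives $e_n(\tau_nP)\to0$ in measure along the given subsequence.

Along a further subsequence, the following therefore holds for a.a. $P\in A$. The distribution of $c_n(\kappa^{(n)}-\kappa(P))$ under $P^n$ and that of $c_n(\kappa^{(n)}-\kappa(\tau_nP))$ under $(\tau_nP)^n$ both converge to $N_{(0,f(P))}$.

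Fix such a $P$, and pass to a subsequence along which $a_n\to a\in(0,\infty)$ and $c_n(\kappa(\tau_nP)-\kappa(P))\to r\in[-\infty,\infty]$. The affinity $1-H^2$ between $P^n$ and $(\tau_nP)^n$ equals $(1-a_n^2/8n)^n$ and tends to $e^{-a^2/8}>0$. Hence these measures do not separate, and $r$ is finite.

The affinity does not decrease under measurable maps, and it is upper semicontinuous under weak convergence. So the affinity between $N_{(0,f(P))}$ and $N_{(r,f(P))}$ is at least $e^{-a^2/8}$. This means that $r^2\le f(P)a^2$. ∎
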